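# A Short Proof of the Complexity Lower Bound for Decorrelated AdaGrad-Norm under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw and Liu (2025) proved that Decorrelated AdaGrad-Norm needs $\Omega(\Delta^2L_1^2\sigma^2\epsilon^{-4})$ stochastic gradients to find an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function, where $\Delta$ bounds the initial gap and $\sigma$ bounds the noise. Their proof combines an infinite divergent trajectory, an objective with one coordinate per iteration, and an extension lemma for smooth functions. We give a self-contained proof that needs none of these. Our objectives depend on one variable, our instances are two-dimensional, and after the first step the algorithm only descends a straight ramp. The argument recovers every term of their theorem with its explicit constants. It also gives a stronger bound, which grows quadratically in the inverse of the stabilization constant.

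## 1 Introduction

Relaxed smoothness lets the curvature of an objective grow with its gradient norm (Zhang et al., 2020b). Adaptive step sizes respond to the gradient norm, so one might expect them to handle such objectives at little extra cost. The main theorem of Crawshaw and Liu (2025, Theorem 1) shows otherwise for Decorrelated AdaGrad-Norm. For every step size coefficient $\eta$ and every sufficiently small stabilization constant $\gamma$, its complexity is

$$
\Omega\left(\frac{\Delta^2L_1^2\sigma^2}{\epsilon^4}+\frac{\Delta L_0\sigma^2\log(1+\sigma^2/\gamma^2)}{\epsilon^4}+\frac{\Delta^2L_1^2}{\epsilon^2}\right).
$$

Their proof uses two different mechanisms. For large $\eta$, the algorithm is made to jump over infinitely many valleys, which requires solving a recursive inequality for the gradients. For small $\eta$, it is slowed down by a high-dimensional construction of Drori and Shamir (2020). This leads us to ask:

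> ***Does one elementary mechanism give the whole lower bound, for every $\eta$?***

We show that it does. Descending a ramp of height $H$ and slope $\epsilon$ takes the algorithm at least of order $(H/\eta)^2(\sigma^2+\epsilon^2)\epsilon^{-4}$ steps. For small $\eta$, the initial gap supplies enough height. For large $\eta$, the first step can carry the iterate to a height proportional to $\eta$, and then $\eta$ cancels. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs. $T$ is the number of iterations.

| | Crawshaw and Liu (2025) | This paper |
|---|---|---|
| Large $\eta$ | Infinitely many jumps, with gradients growing like $(t\log t)^t$ | One jump, then a ramp |
| Small $\eta$ | Dimension at least $T$, with one bump per iteration | A ramp in dimension 2 |
| Initial gap for small $\eta$ | Extension lemma of Drori and Shamir (2020) | Read off from the ramp |
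| Logarithmic term | Sum of the heights of the bumps | Dominated by the ramp bound |

Our contributions are the following.

1. Theorem 1 is a lower bound valid for all $\eta,\gamma>0$. Beyond the first step, its proof uses only the estimate $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ to control the trajectory.
2. Corollary 1 deduces the theorem of Crawshaw and Liu by arithmetic, on its full parameter range and with its stated constants.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and outlines the argument, and Section 5 concludes. The appendices contain the complete proofs.

## 2 Related Work

**Relaxed Smoothness.** Zhang et al. (2020b) proposed $(L_0,L_1)$-smoothness to explain the benefit of gradient clipping. The two-point form used here follows Zhang et al. (2020a).

**Adaptive Gradient Methods.** Li and Orabona (2019) analyzed the decorrelated step size on smooth objectives. Upper bounds for ordinary AdaGrad-Norm under relaxed smoothness are due to Faw et al. (2023) and Wang et al. (2023).

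**Lower Bounds.** Arjevani et al. (2023) determined the complexity of smooth stochastic optimization over all first-order algorithms, and Liang and Luo (2026) did so under relaxed smoothness. Those bounds are linear in $\Delta$, so they do not imply the one studied here. Jiang et al. (2025) and Liu (2026) give lower bounds specific to AdaGrad on smooth objectives.

Our proof builds on three existing ideas.

- The split into large and small step sizes, with exponential growth used against the large ones, appears in Zhang et al. (2020b) and in Crawshaw and Liu (2025). Our function $\varphi$ is a base-2 version of the derivative of the latter's function $\psi$.
- Noise orthogonal to a constant gradient comes from Drori and Shamir (2020). Crawshaw and Liu use it, as we do, to shrink the shared step size.
- The shape of our large-step objective comes from Hübler et al. (2024, Lemma 7 of the arXiv version). In their deterministic lower bound for normalized momentum methods, the first step passes over a valley and a hill and lands on a long, shallow slope. Yang et al. (2023) earlier used a rise followed by a slow descent against untuned SGD.

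What we add is the observation that this last shape can replace both the divergent trajectory and the bumps, after two changes. We give the valley exponential walls, so that its width is logarithmic in $\Delta L_1^2/L_0$. We also let the noise lengthen the first step.

## 3 Problem Statement

### 3.1 Optimization Objectives

Fix $\Delta,L_0,L_1>0$ and $\sigma\ge0$. An instance consists of an objective $f:\mathbb R^d\to\mathbb R$, in any dimension $d$, and an oracle $g(z,\xi)$ with a random seed $\xi$.

**Assumption 1.**

1. $f(0)-\inf f\le\Delta$.
2. $f$ is continuously differentiable, and whenever $\|z-z'\|\le1/L_1$,
$$\|\nabla f(z)-\nabla f(z')\|\le(L_0+L_1\|\nabla f(z)\|)\,\|z-z'\|.$$
3. For every $z$, $\mathbb E\,g(z,\xi)=\nabla f(z)$, and $\|g(z,\xi)-\nabla f(z)\|\le\sigma$ almost surely.

We write $\mathcal F=\mathcal F_{\rm as}(\Delta,L_0,L_1,\sigma)$ for the class of such instances.

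### 3.2 Optimization Algorithm

Decorrelated AdaGrad-Norm, denoted $A_{\rm DAN}$, has parameters $\eta,\gamma>0$. It starts at $z_0=0$ and, with independent seeds $\xi_t$, sets

$$
z_{t+1}=z_t-\frac{\eta\,g_t}{\sqrt{\gamma^2+\sum_{i=0}^{t-1}\|g_i\|^2}},\qquad g_t=g(z_t,\xi_t).
$$

In particular, $z_1=-\eta g_0/\gamma$.

### 3.3 Complexity

We use the same measure as Crawshaw and Liu (2025):

$$
\mathcal T(A_{\rm DAN},\mathcal F,\epsilon)=\sup_{(f,g)\in\mathcal F}\ \min\Big\{t\ge1:\ \min_{i<t}\mathbb E\|\nabla f(z_i)\|<\epsilon\Big\}.
$$

Logarithms are natural unless a base is shown.

## 4 Decorrelated AdaGrad-Norm

Our bound is stated in terms of three dimensionless quantities:

$$
\kappa=\frac{\Delta L_1^2}{L_0},\qquad \Lambda=1+\log\kappa,\qquad R=\frac{\frac23\Delta L_1+\sigma}{\gamma}.
$$

**Theorem 1.** *Suppose $\kappa\ge1$ and $0<\epsilon\le\Delta L_1\min\{1/9,\,1/\sqrt{24\Lambda}\}$. Then for all $\eta,\gamma>0$,*

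$$
\mathcal T(A_{\rm DAN},\mathcal F,\epsilon)\ge1+N,\qquad\text{where}\quad N=\Big(\frac{R}{48\Lambda}\Big)^2\,\frac{\Delta^2L_1^2(\sigma^2+\epsilon^2)}{\epsilon^4}.
$$

**Corollary 1** (Theorem 1 of Crawshaw and Liu, 2025). *Suppose $\kappa\ge1$, $0<\gamma\le\frac{\Delta L_1}{8\log(1+48\kappa)}$ and $0<\epsilon\le\sqrt{\Delta L_1\gamma/3}$. Then for all $\eta>0$,*

$$
\mathcal T(A_{\rm DAN},\mathcal F,\epsilon)\ge1+\frac{\Delta^2L_1^2\sigma^2}{144\epsilon^4}+\frac{\Delta L_0\sigma^2\log(1+\sigma^2/\gamma^2)}{24\epsilon^4}+\frac{\Delta^2L_1^2}{144\epsilon^2}.
$$

Appendix A proves the theorem and Appendix B proves the corollary. Three points are worth noting.

**(1)** The corollary is the explicit form of the original theorem, as restated in Appendix A of that paper. The original also assumes $\epsilon\le\min\{\frac{\sqrt2}{3}\sqrt{\Delta L_0},\Delta L_1\}$, which we do not need to assume.

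**(2)** Theorem 1 multiplies the leading term $\Delta^2L_1^2\sigma^2\epsilon^{-4}$ by a factor of order $(\Delta L_1+\sigma)^2/(\gamma\Lambda)^2$. The cost of a small stabilization constant is therefore at least quadratic, where the earlier bound gave a logarithm.

**(3)** The instances are two-dimensional. They extend to every $d\ge2$ by adding unused coordinates.

### 4.1 Proof Outline

After rescaling, $\Delta=L_1=1$. We write $z=(x,y)\in\mathbb R^2$ and use objectives $f(x,y)=F(x)$. A *ramp* is an interval on which $F'$ is a negative constant. On the ramp, the oracle adds noise $\pm\sigma$ in the $y$ direction. This enlarges the denominator of the step size while keeping the motion in $x$ deterministic.

The two cases depend on $\ell=\eta R$, which is the length of the first step when $\|g_0\|=\frac23+\sigma$. Both lemmas below assume the hypotheses of Theorem 1.

**A short first step: $\ell\le8\Lambda$.** We start on a ramp of slope $-\epsilon$. After the first step, a height of at least $1/3$ remains.

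**Lemma 1.** *If $\ell\le8\Lambda$, there is an instance in $\mathcal F$ on which every run satisfies $\|\nabla f(z_t)\|=\epsilon$ for all $0\le t\le1+N$.*

**A long first step: $\ell>8\Lambda$.** We start on the wall of a valley, with slope $-\frac23$. Relaxed smoothness allows the slope to reverse within distance $3\Lambda$. This leaves room for a hill of height $\ell/6$ before the landing point $x=\ell$, and the ramp descends from there.

**Lemma 2.** *If $\ell>8\Lambda$, there is an instance in $\mathcal F$ on which, with probability at least $1/2$, $\|\nabla f(z_t)\|\ge2\epsilon$ for all $0\le t\le1+N$.*

Either way, the expected gradient norm is at least $\epsilon$ up to time $1+N$.

## 5 Discussion and Conclusion

The quadratic dependence on $\Delta L_1$ can be seen without making the algorithm diverge. The first step is normalized only by $\gamma$, while later steps are damped by the accumulated noise. In the worst case, any speed gained by increasing $\eta$ is spent undoing the first step.

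**Limitations.** We treat only the main theorem of Crawshaw and Liu (2025), not their results on coordinate-wise AdaGrad or single-step adaptive SGD. The argument relies on decorrelation, since ordinary AdaGrad-Norm never moves farther than $\eta$ in one step. We do not claim that Theorem 1 is tight.

Like the original theorem, ours concerns the expected gradient norm. The original instances are in fact hard on every run, whereas Lemma 2 uses an event of probability $1/2$. The remark at the end of Appendix A recovers the two terms quadratic in $\Delta L_1$ on every run.

## A Proof of Theorem 1

### A.1 Preliminary Definitions

**Rescaling.** If $(f,g)\in\mathcal F_{\rm as}(1,1/\kappa,1,\sigma/(\Delta L_1))$, then the objective $\Delta f(L_1z)$ with oracle $\Delta L_1\,g(L_1z,\xi)$ belongs to $\mathcal F_{\rm as}(\Delta,L_0,L_1,\sigma)$. Its iterates under parameters $(\eta,\gamma)$ are $1/L_1$ times those of $(f,g)$ under $(\eta L_1,\gamma/(\Delta L_1))$. With $\epsilon$ also divided by $\Delta L_1$, the quantities $\kappa$, $R$ and $N$ are the same for both problems. So we assume from now on that $\Delta=L_1=1$ and $L_0=1/\kappa$.

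**Objectives.** Define

$$
\varphi(v)=\operatorname{sign}(v)\,\frac{2^{|v|}-1}{\kappa},\qquad \Phi(v)=\int_0^v\varphi(w)\,dw.
$$

The function $\varphi$ is an odd increasing bijection of $\mathbb R$, with $\varphi'(v)=2^{|v|}(\log2)/\kappa$. Integrating $\varphi\le\varphi'/\log2\le\frac32\varphi'$ gives

$$
\Phi(v)\le\tfrac32\varphi(v)\qquad(v\ge0).\tag{1}
$$

A *profile* is a 1-Lipschitz function $u:\mathbb R\to\mathbb R$. It defines the objective

$$
f(x,y)=F(x)=\int_0^x\varphi(u(w))\,dw.
$$

When $u$ moves at unit speed between $0$ and $\pm v$, where $v\ge0$, the value of $F$ changes by $\pm\Phi(v)$.

**Oracles.** The seed $\xi$ is uniform on $\{-1,1\}$. At each point, the noise is either $\xi\sigma e_1$ or $\xi\sigma e_2$, so Assumption 1(3) always holds.

### A.2 Proofs

**Lemma 3** (Smoothness). *The objective of any profile satisfies Assumption 1(2).*

*Proof.* Let $z=(x,y)$ and $z'$ satisfy $h=\|z-z'\|\le1$, and put $v=u(x)$. Then

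$$
\|\nabla f(z')-\nabla f(z)\|\overset{(i)}{\le}\int_0^h\varphi'(|v|+w)\,dw=\frac{2^{|v|}}{\kappa}(2^h-1)\overset{(ii)}{\le}\Big(\frac1\kappa+\|\nabla f(z)\|\Big)h.
$$

Step $(i)$ holds because $u$ is 1-Lipschitz and $\varphi'$ increases with the absolute value of its argument. Step $(ii)$ holds because $2^{|v|}/\kappa=1/\kappa+|\varphi(v)|$ and, by convexity, $2^h-1\le h$ on $[0,1]$. ∎

**Lemma 4** (Ramp). *Let $s,H>0$, and consider a run with $\|g_0\|^2\ge s^2+\sigma^2$. Suppose that the oracle returns $(-s,\pm\sigma)$ whenever $x\in I=[x_1,\,x_1+H/s]$. Then $x_t\in I$ for all*

$$
1\le t\le1+\Big(\frac{H}{2\eta}\Big)^2\,\frac{s^2+\sigma^2}{s^4}.
$$

*Proof.* Take $t$ in this range, and assume inductively that $x_1,\dots,x_{t-1}\in I$. Then $\|g_i\|^2\ge s^2+\sigma^2$ for all $0\le i<t$, so

$$
0\le x_t-x_1\le\sum_{i=1}^{t-1}\frac{\eta s}{\sqrt{i(s^2+\sigma^2)}}\le2\eta s\sqrt{\frac{t-1}{s^2+\sigma^2}}\le\frac Hs.\qquad∎
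$$

**Proof of Lemma 1** (the case $\ell=\eta R\le8\Lambda$). Put $a=\varphi^{-1}(\epsilon)$ and $X=5/(6\epsilon)$. Let $u$ equal $-a$ up to $X$, rise at unit speed to $0$, and then stay at $0$. The function $F$ is nonincreasing, with slope $-\epsilon$ up to $X$. By (1) and $\epsilon\le1/9$,

$$
F(0)-\inf F=\epsilon X+\Phi(a)\le\tfrac56+\tfrac32\epsilon\le1.
$$

Use the noise $\xi\sigma e_2$ everywhere. By Lemma 3, the instance belongs to $\mathcal F$.

We have $\|\nabla f(z_0)\|=\epsilon$ and $\|g_0\|^2=\epsilon^2+\sigma^2$. Since $1/\gamma\le\frac32R$ and $\epsilon^2\le1/(24\Lambda)$,

$$
x_1=\frac{\eta\epsilon}{\gamma}\le\tfrac32\ell\epsilon\le12\Lambda\epsilon\le\frac1{2\epsilon}=X-\frac1{3\epsilon}.
$$

So Lemma 4 applies with $s=\epsilon$ and $H=1/3$. Its range includes all $1\le t\le1+N$, because $H/(2\eta)=R/(6\ell)\ge R/(48\Lambda)$. ∎

**Proof of Lemma 2** (the case $\ell=\eta R>8\Lambda$). Put

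$$
m=\varphi^{-1}(2/3),\qquad a=\varphi^{-1}(2\epsilon),\qquad H=\ell/6,\qquad X=\ell+H/(2\epsilon).
$$

Then $a\le m\le\log_2(2\kappa)\le\frac32\Lambda$. Let $u$ interpolate the following values linearly, and let it be constant on each side of $[0,X+a]$.

| $x$ | $0$ | $2m$ | $\ell-m-a$ | $\ell$ | $X$ | $X+a$ |
|---|---|---|---|---|---|---|
| $u(x)$ | $-m$ | $m$ | $m$ | $-a$ | $-a$ | $0$ |

The second segment, on which $F'=\frac23$, has length $\ell-3m-a\ge\ell-6\Lambda\ge\ell/4$. In particular, the nodes are in increasing order. The five slopes are $1,0,-1,0,1$, so $u$ is a profile.

The function $F$ has three monotone parts:

- On $(-\infty,m]$ it decreases to $F(m)=-\Phi(m)$, which is at least $-1$ by (1).
- On $[m,\ell-a]$ it increases by at least $2\Phi(m)+\frac23\cdot\frac\ell4=2\Phi(m)+H$.
- On $[\ell-a,\infty)$ it decreases by a total of $2\Phi(a)+H\le2\Phi(m)+H$.

Hence $F(0)-\inf F=\Phi(m)\le1$. Use the noise $\xi\sigma e_1$ at the origin and $\xi\sigma e_2$ elsewhere. By Lemma 3, the instance belongs to $\mathcal F$.

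Initially, $\|\nabla f(z_0)\|=\frac23\ge2\epsilon$. On the event $\xi_0=-1$, which has probability $1/2$, we have $g_0=-(\frac23+\sigma)e_1$. This gives $x_1=\ell$ and $\|g_0\|^2\ge4\epsilon^2+\sigma^2$. Since $F'=-2\epsilon$ on $[\ell,X]$, Lemma 4 with $s=2\epsilon$ yields $\|\nabla f(z_t)\|=2\epsilon$ for

$$
1\le t\le1+\Big(\frac R{12}\Big)^2\frac{4\epsilon^2+\sigma^2}{16\epsilon^4}=1+\Big(\frac R{48}\Big)^2\frac{4\epsilon^2+\sigma^2}{\epsilon^4}.
$$

The right side is at least $1+N$, because $\Lambda\ge1$. ∎

**Proof of Theorem 1.** For any $\eta,\gamma>0$, one of Lemmas 1 and 2 applies. It gives an instance with $\mathbb E\|\nabla f(z_t)\|\ge\epsilon$ for every integer $0\le t\le1+N$. Therefore $\mathcal T(A_{\rm DAN},\mathcal F,\epsilon)\ge1+N$. ∎

**Remark.** Suppose we use the noise $\xi\sigma e_2$ at the origin too, and replace $R$ by $2/(3\gamma)$ in the definitions of $\ell$ and $N$. In Lemma 2, both values of $\xi_0$ then give $x_1=\ell$ and $\|g_0\|^2=\frac49+\sigma^2$, so both lemmas hold on every run. Under the hypotheses of Corollary 1 we have $2/(3\gamma)\ge4\Lambda$, so this version still gives $N\ge(\sigma^2+\epsilon^2)/(144\epsilon^4)$.

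## B Proof of Corollary 1

It remains to compare constants. Keep $\Delta=L_1=1$ and put $r=\sigma/\gamma$. The hypothesis on $\gamma$ gives $1/\gamma\ge8\log(48\kappa)\ge8\Lambda+22$. Thus $\epsilon^2\le\gamma/3\le1/(24\Lambda+66)$. Since $\Lambda\ge1$, Theorem 1 applies. Moreover,

$$
R=\frac2{3\gamma}+r\ge4\Lambda+16+r,\qquad\text{so}\qquad R^2\ge16\Lambda^2+384+40r.
$$

Applying $\log w\le w/e$ at $w=(1+r)/e$ and at $w=\sqrt{e\kappa}$ gives, respectively,

$$
144\log(1+r^2)\le288\log(1+r)\le288+40(1+r),\qquad \Lambda^2\le\frac{4\kappa}{e}\le\frac{3\kappa}2.
$$

Therefore

$$
\Big(\frac R{48\Lambda}\Big)^2\ge\frac{16\Lambda^2+144\log(1+r^2)}{48^2\Lambda^2}\ge\frac1{144}+\frac{\log(1+r^2)}{24\kappa}.
$$

Substituting this into Theorem 1 and using $\Delta^2L_1^2/\kappa=\Delta L_0$ proves the corollary. ∎
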